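# Choosing When to Raise the Signal: Test Set Sizes for Incremental Overfitting Meters

Claude

*Autonomous unpublished manuscript*

## Abstract

The incremental meter of Hubis, Wu and Zhang uses $m$ signals to report the worst overfitting among $T$ adaptively submitted models. At tolerance $\epsilon$ and large $T$ it asks for about $m\ln T/(2\epsilon^2)$ test labels, whereas independent submissions need about $\ln T/(2\epsilon^2)$. The sparse vector technique reduces the factor $m$ to order $\sqrt m$.

We study how much of this factor is necessary. We keep the meter's two statistical guarantees: no model overfits the test set, and every signal locates the worst true overfitting to within $\epsilon$. Subject to these, the meter may choose when to raise its signal. For fixed $m$ and confidence, a deterministic meter then needs only $(1+o(1))\ln T/(2\epsilon^2)$ labels as $T\to\infty$. For all $m\le\sqrt T$, at constant confidence, the optimal test set size is
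$$\frac{\ln T+\sqrt{m\ln T}}{\epsilon^2}$$
up to constants and a factor $\sqrt{\ln\ln T}$ in the second term. The lower bound applies to every meter whose thresholds are at least $\epsilon$ apart and at most $1/2$.

## 1 Introduction

An overfitting meter compares a model's validation loss with its loss on a hidden test set, and tells the developer which of $m$ ranges contains the gap. The *incremental* meter of `ease.ml/meter` [1] reports the range of the largest gap so far. We call it the *exact meter*. Its signal rises at most $m-1$ times, and the time of each rise can reveal $\ln T$ nats about the test set. Hubis, Wu and Zhang point to the resulting distance from the non-adaptive bound as room for improvement [1, Section 6.1]. This raises two questions.

*(Q1) Can an incremental meter be as cheap as non-adaptive testing?*

*(Q2) How must its cost grow with the number of signals?*

**(Motivating Example)** Suppose a developer submits many random models whose gaps lie just below a threshold. The exact meter rises at the first model that crosses by luck. This identifies a model that is correlated with the test set, and several such models can be combined into one that overfits it. But the signal is a statement about the *worst model so far*. It need not identify that model. A meter that rises at a well-chosen nearby step is just as correct and can reveal much less.

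**(Scope)** We consider all online algorithms that keep the two statistical guarantees of [1], stated in Definition 1. We do not require the signal to equal the range of the empirical gap. Our meters depart from that range only when the gap is within $\epsilon/2$ of a threshold.

**Technical Challenges and Contributions.** The meter must choose its moment online. It cannot wait indefinitely, because the next submission may force the signal up.

**C1.** We answer Q1 for fixed $m$ and confidence, as $T\to\infty$. A deterministic *ruler meter* needs $(1+o(1))\ln T/(2\epsilon^2)$ labels (Theorem 2). For small $\epsilon$ this leading constant is optimal. When the thresholds are $\epsilon$ apart and at most $1/2$, the exact meter really does need $m$ times as many labels (Theorem 1).

**C2.** For $m\le\sqrt T$ and constant confidence, a randomized polynomial-time *dyadic meter* needs
$$O\big((\ln T+\sqrt{m\ln T\ln\ln T})/\epsilon^2\big)$$
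labels (Theorem 3). It also supports nonuniform tolerances.

**C3.** For $m\le\sqrt T$ and thresholds as in C1, every meter needs $\Omega\big((\ln T+\sqrt{m\ln T})/\epsilon^2\big)$ labels (Theorem 4). Thus adaptivity costs a constant factor when $m=O(\ln T/\ln\ln T)$, and an unbounded factor when $m/\ln T\to\infty$.

**Relationship with Previous Work.** The best earlier approach we know that provides both guarantees is the sparse vector technique [3, 4, 5]. It uses on the order of $\sqrt m\,\ln T/\epsilon^2$ labels. Theorem 3 saves a factor of order $\min\{\sqrt m,\sqrt{\ln T/\ln\ln T}\}$ over it. The recent near-optimal mechanism for adaptive queries [13] guarantees accurate answers, but it does not promise that the test set itself stays representative. Section 6 gives details.

**Limitations.** Theorem 2 is asymptotic and Theorem 3 has large constants, so we claim no savings at the values $T\le100$ evaluated in [1]. The second term of Theorem 3 grows like $\delta^{-1/2}$ in the failure probability $\delta$. We do not know whether its factor $\sqrt{\ln\ln T}$ is needed. Finally, when our meters rise, the latest model need not be the one responsible.

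## 2 Preliminaries

### 2.1 Meters and Their Guarantees

The test set $D_{test}=(x_1,\dots,x_n)$ consists of i.i.d. labeled points from a distribution $\mathcal D$. The developer knows the validation set $D_{val}$ and may know $\mathcal D$, but does not see $D_{test}$. As in [1], $D_{val}$ need not come from $\mathcal D$, and we treat it as fixed. She submits models $H_1,\dots,H_T$, each depending arbitrarily on the earlier signals.

Losses lie in $[0,1]$, and our lower bounds use only the 0-1 loss. Write
$$v_t=l(H_t,D_{val}),\qquad \Delta_t=l(H_t,D_{test})-l(H_t,\mathcal D).$$
The worst empirical and worst true overfitting up to step $t$ are
$$G_t=\max_{u\le t}|v_u-l(H_u,D_{test})|,\qquad O_t=\max_{u\le t}|v_u-l(H_u,\mathcal D)|.$$
Fix thresholds $0=r_0<r_1<\dots<r_m=1$ and tolerances $0<\epsilon_1\le\dots\le\epsilon_m\le1$.

**Definition 1.** An *incremental meter* is an online, possibly randomized algorithm that holds both data sets, receives the models, and returns signals $I_1\le\dots\le I_T$ in $[m]$. It is *valid* if, for every $\mathcal D$, $D_{val}$ and developer, with probability at least $1-\delta$ the following hold for all $t$:

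- **(V1)** $|\Delta_t|\le\epsilon_{I_t}$;
- **(V2)** $r_{I_t-1}-\epsilon_{I_t}\le O_t\le r_{I_t}+\epsilon_{I_t}$.

(V1) says that the test set does not overfit [1, Definition 1]. (V2) is the meaning of a signal from [1, Section 3.4], applied to the running maximum.

The exact meter returns the least $k\ge1$ with $G_t\le r_k$. By [1, Theorem 2], it is valid with uniform tolerance $\epsilon$ once
$$n>\frac{1}{2\epsilon^2}\ln\frac{2\big(\binom{m+T}{m}-1\big)}{\delta}.\tag{1}$$

Tolerances are uniform unless stated otherwise. We call the thresholds *$\epsilon$-spaced* if $r_k-r_{k-1}\ge\epsilon$ for all $k<m$ and $r_{m-1}\le1/2$. Only the lower bounds need this condition. We write $\mathrm{kl}(a\|b)$ for the KL divergence between Bernoulli distributions with means $a$ and $b$.

### 2.2 Alarms and Histories

Both of our meters consist of $m-1$ *alarms*. Alarm $k$ watches the submissions and rings at a step $\sigma_k\in[T]\cup\{\infty\}$. The signal is the least $k$ whose alarm has not rung, or $m$ if all have rung.

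For upper bounds we may fix the developer's coins. A *history* $\sigma_{<k}=(\sigma_1,\dots,\sigma_{k-1})$ then determines a list $\mathcal L(\sigma_{<k})$ of $T$ models. These are the models she would submit if the first $k-1$ alarms rang at those steps and alarm $k$ never rang.

The actual submissions agree with this list through step $\max(\sigma_1,\dots,\sigma_k)$. This has two consequences.

1. We obtain the same $\sigma_k$ by running alarm $k$ on the list $\mathcal L(\sigma_{<k})$.
2. If $I_t\le k$, then $H_1,\dots,H_t$ all belong to $\mathcal L(\sigma_{<k})$.

## 3 A Fixed Number of Signals

### 3.1 Exact Meter

A better analysis of the exact meter cannot answer Q1. Let $\kappa(\epsilon)=\mathrm{kl}(\frac12+\epsilon\|\frac12)=2\epsilon^2+O(\epsilon^4)$.

**Theorem 1 (Exact Meter).** *Fix $m\ge2$, $\epsilon\le1/4$, $\delta<1$ and $\epsilon$-spaced thresholds, and let $T\to\infty$. Every valid meter has $n\ge(1-o(1))\ln T/\kappa(\epsilon)$. The exact meter is valid only if $n\ge(1-o(1))\,m\ln T/\kappa(\epsilon)$.*

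The proof, in Appendix A.1, carries out the motivating example. It shows that the leading term of (1) is correct up to a factor $1+O(\epsilon^2)$.

### 3.2 Ruler Meter

Let $J=\lfloor\log_2T\rfloor+1$, and let $2^{\nu(t)}$ be the largest power of two dividing $t$. Given $\gamma\in(0,1/2)$, alarm $k$ of the *ruler meter* rings at the first $t$ with
$$G_t+\gamma\epsilon\,\frac{\nu(t)}{J}>r_k.$$
The threshold is thus slightly lower at rounder steps.

**Theorem 2 (Ruler Meter).** *For every $m$, $\delta$ and $\gamma\in(0,1/2)$ there is a $T_0$ such that, for $T\ge T_0$, the ruler meter is valid whenever*
$$n\ge\frac{\ln T}{2(1-2\gamma)^2\epsilon^2}.$$

The proof is in Appendix A.2. On a fixed list of models, $G_t$ is concentrated around a deterministic nondecreasing curve, even when the model attaining the maximum is unpredictable. The preference for round steps leaves only $T^{o(1)}$ likely ringing times. We can therefore prune the dependency tree of [1] to $T^{1+o(1)}$ models.

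**(Comparison to Baseline)** Letting $\gamma\to0$ slowly gives $n=(1+o(1))\ln T/(2\epsilon^2)$. This removes the whole factor $m$ from (1).

## 4 A Growing Number of Signals

The pruning argument weakens with each additional alarm. For large $m$ we need alarms whose costs add.

### 4.1 Dyadic Meter

Assume $m,T\ge2$ and $\delta\le1/2$, and put $L=\ln(mT/\delta)$. We describe one alarm with threshold $r$ and tolerance $\epsilon$. Set
$$\rho=\frac{100L}{n\epsilon^2},\qquad\beta=\frac{20L}{\epsilon}.$$

**(Step 1: Average over Subsamples)** Let $w\in\{0,1\}^n$ have independent Bernoulli$(\rho)$ entries. Define
$$g_u(w)=v_u-\frac1{\rho n}\sum_{i=1}^n w_i\,l(H_u,x_i),\qquad \Psi_t(w)=\sum_{u\le t}e^{\beta(|g_u(w)|-r)},$$
$$f_t(w)=\frac{\Psi_t(w)}{1+\Psi_t(w)},\qquad F_t=\mathbb E_w f_t(w).$$
One can read $F_t$ as the probability that a noisy threshold test on a random subsample has fired by step $t$. The outcome of this test is never released. For an interval of steps $Q=(a,b]$, put $f_Q=f_b-f_a$ and $F_Q=F_b-F_a$.

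**(Step 2: Ring after a Heavy Interval)** Call $Q$ *dyadic* if $Q=(j2^p,(j+1)2^p]$ for integers $j,p\ge0$. Draw a standard exponential variable $Z$, and ring at the first $t$ with
$$\Lambda_t:=100L^2\sum_{\text{dyadic }Q\subseteq(0,t]}F_Q^2>Z.$$

The *dyadic meter* uses an independent alarm with parameters $(r_k,\epsilon_k)$ for each $k<m$.

**Theorem 3 (Dyadic Meter).** *There is an absolute constant $C$ such that, for $m,T\ge2$ and $\delta\le1/2$, the dyadic meter is valid whenever*
$$n\ge C\left(\frac{L}{\epsilon_1^2}+\sqrt{\frac{L\ln L}{\delta}\sum_{k<m}\frac1{\epsilon_k^4}}\right).$$
*The same guarantee holds for an implementation that uses $\mathrm{poly}(n,m,T,1/\delta)$ arithmetic operations and loss evaluations.*

**Intuition.** Observing an event of probability $p$ on a $\rho$-subsample reveals about $\rho\ln(1/p)$ nats about the test set. Releasing the firing time of the test in Step 1 could therefore cost $\rho\ln T$. However, every prefix of steps is a union of $O(L)$ dyadic intervals. By the time the alarm must ring, one of them has $F_Q=\Omega(1/L)$. Step 2 relies mostly on such intervals, so it costs only $O(\rho\ln L)$. The proof is in Appendix A.3.

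### 4.2 A Lower Bound for Every Meter

**Theorem 4 (Every Meter).** *There are absolute constants $c>0$ and $T_0$ such that the following holds. Let $T\ge T_0$, $2\le m\le\sqrt T$, $\epsilon\le1/4$ and $\delta\le1/2$, and let the thresholds be $\epsilon$-spaced. Then every valid incremental meter has*
$$n\ge c\,\frac{\ln T+\sqrt{m\ln T}}{\epsilon^2}.$$

**Intuition.** The developer can no longer expect the signal to rise at an informative model. Instead, she submits the leaves of a binary tree of depth $\Theta(\ln T)$ from left to right. Each level of the tree acts on its own random part of the population, and the true gap increases along a hidden path. The meter must raise its signal before the end of that path.

Wherever it does so, its decision is correlated, in expectation, with the test points at the last left turn that the current leaf shares with the path. Each rise therefore gives information about a $\Theta(1/\ln T)$ fraction of the population. Combining $\Omega(m)$ rises yields a model with $\Delta=\Omega(\sqrt{m\ln T}/(n\epsilon))$. The proof is in Appendix A.4.

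## 5 Nonuniform Error Tolerance

Section 5.1 of [1] estimates the test set size under the assumption that the term involving $\epsilon_1$ dominates. For growing $m$, our bounds indicate when any meter can achieve this.

**Corollary 1 (Nonuniform Meters).** *Let $T\ge T_0$, $2\le m\le\sqrt T$, $\epsilon_m\le1/4$ and $\delta\le1/2$, and let the thresholds be $2\epsilon_m$-spaced. Every valid meter has*
$$n\ge c\max_{k\le m}\frac{\ln T+\sqrt{k\ln T}}{\epsilon_k^2}.$$

The proof is in Appendix A.5.

**Impact on Sample Complexity.** Take $\epsilon_k=k^p\epsilon_1$, with $p\ge0$ and $\delta$ fixed. Consider whether $O(\ln T/\epsilon_1^2)$ labels suffice uniformly over $m\le\sqrt T$. By Theorem 3 they do if $p>1/4$. By Corollary 1 they do not if $p<1/4$. The bound in [1, Corollary 2] gives this rate only for $p\ge1/2$.

## 6 Related Work

**Holdout Reuse.** The analysis of the exact meter follows the description length argument of the Ladder [2], and our attack in Theorem 1 is a variant of the boosting attack from that paper. Thresholdout [3] and the Shaky Ladder [5] use noisy threshold tests, analyzed through differential privacy [4]. These methods react to the current model. Our analysis of the dyadic meter uses the leave-one-out KL stability of Feldman and Steinke [6]. Blanc [7] showed that subsampling provides stability of this kind. Dyadic decompositions of time are standard in private counting [14]. Our additions are the averaging over subsamples and the rule of ringing after heavy intervals.

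**Adaptive Analysis.** Gribelyuk et al. [13] answer $k$ adaptive queries with $\tilde O(\sqrt k/\epsilon+1/\epsilon^2)$ samples by reweighting the data. Their guarantee is analogous to (V2) alone, whereas Theorem 4 also uses (V1). Lower bounds under both sample and population accuracy appear in [10, 11]. They concern mechanisms that answer every query. Hardt's lower bound for faithful leaderboards [5] assumes that each update describes the current model.

**Fingerprinting and Online Monitoring.** Theorem 4 borrows the masking of queries and the retirement of high-scoring individuals from [8, 9]. It also uses the integration by parts behind fingerprinting lemmas [15]. Its halving argument is related to the $\Omega(\log T)$ lower bound of Cohen et al. [12] for differentially private threshold monitors. That bound assumes privacy. Ours assumes only validity, so it must construct a model that overfits.

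## 7 Conclusion

For a fixed number of signals, choosing when to raise the signal removes the leading-order cost of adaptivity from the incremental meter. For up to $\sqrt T$ signals with spaced thresholds, a cost of order $\sqrt{m\ln T}/\epsilon^2$ remains. At constant confidence, the dyadic meter attains the optimal test set size within a factor $O(\sqrt{\ln\ln T})$. Removing this factor and obtaining logarithmic dependence on $1/\delta$ remain open.

## Appendix A: Proofs of Theorems

In the lower bounds all labels are $0$, so the 0-1 loss of a binary classifier equals its prediction. The validation set lies outside the support of $\mathcal D$. The developer can therefore set $v_t$ to within $1/|D_{val}|$ of any value in $[0,1]$ without changing the other losses.

### A.1 Proof of Theorem 1

**I. Every meter.** Submit $T$ models whose losses are independent fair bits. These models violate (V1) independently. Each does so with probability at least $2^{-n}$, and by Cramér's theorem with probability $e^{-n(\kappa(\epsilon)+o(1))}$ as $n\to\infty$. If $n\le(1-\eta)\ln T/\kappa(\epsilon)$ for a fixed $\eta>0$, some model violates (V1) with probability $1-o(1)$.

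**II. The exact meter.** Suppose $n\le(1-\eta)m\ln T/\kappa(\epsilon)$. By Part I we may assume $n\to\infty$. Choose $\epsilon'\in(\epsilon,2\epsilon)$ with $(1-\eta)\kappa(\epsilon')<\kappa(\epsilon)$, and take $|D_{val}|=T$.

A test point consists of a uniform cell in $[m]$ and independent fair bits $b_0,\dots,b_T$. Condition on the cells and on the bits $b_0$. With probability $1-o(1)$, each cell holds $(1+o(1))n/m$ points, on which $b_0$ has mean $1/2+o(1)$.

The developer runs $m$ phases of at most $\lfloor T/m\rfloor$ steps each. Phase $j<m$ starts with signal $j$ and ends when the signal rises. At step $t$ of this phase, her model has loss $b_t$ on cell $j$ and loss $b_0$ elsewhere, and $v_t=1/2+\epsilon'/m-r_j+o(1)$. Let $1/2+Y_t$ be the test mean of $b_t$ on cell $j$. The empirical gap is
$$|r_j+(Y_t-\epsilon')/m+o(1)|.$$

The signal rises when $Y_t>\epsilon'+o(1)$ or $Y_t<\epsilon'-2mr_j+o(1)$. Note that $\epsilon'-2mr_j<-2\epsilon<-\epsilon'$. By Cramér's theorem, a rise has probability
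$$e^{-(n/m)(\kappa(\epsilon')+o(1))}\ge T^{-1+\Omega(1)}$$
at each step, and conditionally on a rise $Y_t\to\epsilon'$ in probability. So with probability $1-o(1)$, the phase ends in time, with signal $j+1$ and a selected bit having $Y_t=\epsilon'+o(1)$.

In phase $m$ she uses the selected bit on each cell $j<m$ and tries fresh bits on cell $m$. With probability $1-o(1)$, one of them has test mean at least $1/2+\epsilon'$ on that cell. This model has true loss $1/2$ and test loss at least $1/2+\epsilon'-o(1)$, violating (V1). ∎

### A.2 Proof of Theorem 2

**I. One alarm has few likely ringing times.** Fix a list of $T$ models, an alarm $k$, and $\omega>0$. On this list, both $G_t$ and $\bar G_t=\mathbb EG_t$ are nondecreasing. McDiarmid's inequality gives
$$\Pr[|G_t-\bar G_t|>\omega]\le2e^{-2n\omega^2}.$$

For $0\le\nu<J$ put $R_\nu=r_k-\gamma\epsilon\nu/J$. Let $a_\nu$ be the first $t$ with $\bar G_t>R_\nu-\omega$, and let $b_\nu$ be the first $t$ with $\bar G_t>R_\nu+\omega$. Either is $T+1$ if no such $t$ exists. Apply McDiarmid's inequality at those steps $a_\nu-1$ and $b_\nu$ that lie in $[T]$. By monotonicity, except with probability $4Je^{-2n\omega^2}$, we have for all $\nu$
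$$G_t\le R_\nu\ \text{ for }t<a_\nu,\qquad G_t>R_\nu\ \text{ for }t\ge b_\nu.\tag{2}$$

Assume (2), and put $p=\lceil2\omega J/(\gamma\epsilon)\rceil$. Suppose that $\sigma_k$ is finite, and let $\nu=\nu(\sigma_k)$. Then $\sigma_k\ge a_\nu$. We claim that $\sigma_k<a_\nu+2^{\nu+p}$.

If $\nu+p\ge J$, this holds because $2^J>T$. Otherwise $R_{\nu+p}+\omega\le R_\nu-\omega$, so $b_{\nu+p}\le a_\nu$. The alarm then rings no later than the first multiple of $2^{\nu+p}$ at or after $a_\nu$, which proves the claim.

For each $\nu$, the claim leaves $2^p$ possible multiples of $2^\nu$. Counting $\infty$ as well, $\sigma_k$ lies in a set of size at most $J2^p+1$ that does not depend on $D_{test}$.

**II. Prune the tree.** Define $N_1=1$ and
$$\ell_k=\ln\frac{8mJN_k}{\delta},\qquad \omega_k=\sqrt{\frac{\ell_k}{2n}},\qquad p_k=\Big\lceil\frac{2\omega_kJ}{\gamma\epsilon}\Big\rceil,\qquad N_{k+1}=N_k(J2^{p_k}+1).$$
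Suppose we have a fixed set of at most $N_k$ candidates for $\sigma_{<k}$. Apply Part I with $\omega=\omega_k$ to each of their lists. This gives a fixed set of at most $N_{k+1}$ candidates for $\sigma_{<k+1}$, at a further failure probability of $4JN_ke^{-\ell_k}=\delta/(2m)$. By induction, with probability at least $1-\delta/2$ all submissions lie in a fixed set of at most $TN_m$ models.

Since $n\ge\ln T/(2\epsilon^2)$,
$$\ell_{k+1}\le\ell_k+\ln(2J)+1+\frac{2J}{\gamma}\sqrt{\frac{\ell_k}{\ln T}}.$$
We have $\ell_1=o(\ln T)$. As $m$ is fixed, it follows that $\ell_m=o(\ln T)$ and $N_m=T^{o(1)}$.

By Hoeffding's inequality, the probability that some model in the fixed set has $|\Delta|>(1-\gamma)\epsilon$ is at most
$$2T^{1+o(1)-(1-\gamma)^2/(1-2\gamma)^2}.$$
This is at most $\delta/2$ for large $T$. Outside the failure events, (V1) holds and $|O_t-G_t|\le(1-\gamma)\epsilon$. Signal $k$ implies $r_{k-1}-\gamma\epsilon\le G_t\le r_k$, so (V2) holds too. ∎

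### A.3 Proof of Theorem 3

Take $C\ge800$, so that $\rho\le1/8$ for every alarm. Note that $L>2$, $2T\le e^L$ and $J\le2L$. Lemmas 1 and 2 concern one alarm, on an arbitrary fixed list of models and an arbitrary fixed test set. Put $\eta=\beta/(\rho n)=\epsilon/5$.

**Lemma 1 (Accuracy).** *If $G_t\le r-\epsilon/2$, then $\Lambda_t\le e^{-3L}$. If $G_t\ge r+\epsilon/2$, then $\Lambda_t>3L$.*

*Proof.* Let $\bar g_u=\mathbb E_wg_u(w)=v_u-l(H_u,D_{test})$. Then
$$\beta(g_u(w)-\bar g_u)=-\eta\sum_i(w_i-\rho)\,l(H_u,x_i).$$
Using $e^y\le1+y+y^2$ for $|y|\le1$, we get
$$\mathbb E_w e^{\beta|g_u(w)-\bar g_u|}\le2e^{n\rho\eta^2}=2e^{4L}.\tag{3}$$
Also, $\beta\epsilon/2=10L$.

In the first case, (3) gives $F_t\le\mathbb E_w\Psi_t\le2Te^{-6L}\le e^{-5L}$. Dyadic intervals of equal length are disjoint, and there are $J$ lengths. Hence
$$\Lambda_t\le100L^2JF_t^2\le200L^3e^{-10L}\le e^{-3L}.$$

In the second case, choose $u\le t$ with $|\bar g_u|\ge r+\epsilon/2$. By (3) and Markov's inequality, $|g_u(w)|\ge r$ with probability at least $1/2$. On that event $f_t(w)\ge1/2$, so $F_t\ge1/4$. The interval $(0,t]$ is a disjoint union of at most $J$ dyadic intervals. By Cauchy–Schwarz, $\Lambda_t\ge100L^2F_t^2/J>3L$. ∎

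Let $P$ be the law of the ringing time. Let $P^{-i}$ be its law when every $F_Q$ is replaced by $F_Q^{-i}=\mathbb E[f_Q(w)\mid w_i=0]$. The law $P^{-i}$ does not depend on $x_i$.

**Lemma 2 (Stability).** $\displaystyle\sum_{i=1}^n\mathrm{KL}(P\|P^{-i})\le16\rho\ln(1+200L^3)$.

*Proof.* **I. One interval.** For $Q=(a,b]$,
$$f_Q=\frac{\Psi_b-\Psi_a}{(1+\Psi_a)(1+\Psi_b)}\in(0,1).$$
Flipping $w_i$ changes each of the three factors by a ratio of at most $e^\eta$. So it changes $f_Q$ by a ratio of at most $e^{3\eta}<2$.

Let $\mu_Q$ be the law of $w$ reweighted by the density $f_Q/F_Q$, and let $\rho_i=\mu_Q(w_i=1)$. The ratio bound gives $\rho_i\le2\rho$. The density is at most $1/F_Q$, and the original law of $w$ is a product. Therefore
$$\sum_i\mathrm{kl}(\rho_i\|\rho)\le\mathrm{KL}\big(\mu_Q\,\|\,\mathrm{Bernoulli}(\rho)^n\big)\le\ln(1/F_Q).$$
Since $\mathrm{kl}(x\|y)\ge(x-y)^2/(2\max\{x,y\})$, we obtain $\sum_i(\rho_i-\rho)^2\le4\rho\ln(1/F_Q)$.

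Next,
$$\frac{F_Q^{-i}}{F_Q}=\frac{1-\rho_i}{1-\rho}=1+y_i,\qquad y_i=\frac{\rho-\rho_i}{1-\rho},\qquad |y_i|\le\frac17.$$
Let $\phi(z)=z-1-\ln z$. Then $\phi((1+y_i)^2)\le3y_i^2\le4(\rho_i-\rho)^2$, and hence
$$\sum_i\phi\big((F_Q^{-i}/F_Q)^2\big)\le16\rho\ln(1/F_Q).\tag{4}$$

**II. All intervals.** Order the dyadic intervals by right endpoint, and put $\lambda_Q=100L^2F_Q^2$. By memorylessness, the alarm is equivalent to visiting the intervals in this order and stopping at $Q$ with probability $1-e^{-\lambda_Q}$. Let $\pi_Q$ be the overall probability of stopping at $Q$. Then $\pi_Q\le\lambda_Q$ and $\sum_Q\pi_Q\le1$.

Consider two exponential variables with rates $\lambda$ and $\lambda'$, each capped at $1$. A direct calculation shows that their KL divergence is $(1-e^{-\lambda})\phi(\lambda'/\lambda)$. By data processing, this bounds $\mathrm{kl}(1-e^{-\lambda}\|1-e^{-\lambda'})$. The chain rule and (4) now give
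$$\sum_i\mathrm{KL}(P\|P^{-i})\le16\rho\sum_Q\pi_Q\ln(1/F_Q).$$
By Jensen's inequality and $\sum_QF_Q\le J$,
$$\sum_Q\pi_Q\ln\frac1{F_Q}\le\ln\Big(1+\sum_Q\frac{\pi_Q}{F_Q}\Big)\le\ln\Big(1+100L^2\sum_QF_Q\Big)\le\ln(1+200L^3).\qquad∎$$

**From stability to information.** We follow [6], writing $\mathrm{MI}$ for mutual information. For alarm $j$, the bound in Lemma 2 is
$$\iota_j=\frac{1600L\ln(1+200L^3)}{n\epsilon_j^2}.$$
Independence of the test points gives
$$\mathrm{MI}(D_{test};\sigma_{<k})\le\sum_i\mathrm{MI}(x_i;\sigma_{<k}\mid x_{-i}).$$
The $i$th term is at most the expected divergence between the law of $\sigma_{<k}$ given $D_{test}$ and any law that depends only on $x_{-i}$. Choose the law that draws each $\sigma_j$ in turn from $P^{-i}$ on $\mathcal L(\sigma_{<j})$. The chain rule and Lemma 2 yield
$$\mathrm{MI}(D_{test};\sigma_{<k})\le\sum_{j<k}\iota_j.\tag{5}$$

Suppose an event has probability $p$ under a joint law, and probability at most $q<1$ under the product of the marginals. Data processing gives $\mathrm{MI}\ge p\ln(p/q)-p$. Distinguishing whether $p\ge e\sqrt q$, we get
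$$p\le e\sqrt q+\frac{2\,\mathrm{MI}}{\ln(1/q)}.\tag{6}$$

**Validity.** For integers $a\ge0$ put $z_a=2^a\epsilon_1$. Group the signals by the condition $z_a\le\epsilon_k<2z_a$. For each nonempty group, let $k_a$ be its largest member. Let $\mathcal B_a$ be the event that some model in $\mathcal L(\sigma_{<k_a})$ has $|\Delta|>z_a/2$.

If the history were independent of the test set, $\mathcal B_a$ would have probability at most $2Te^{-nz_a^2/2}\le e^{-nz_a^2/4}$. By (5) and (6),
$$\sum_a\Pr[\mathcal B_a]\le\sum_a e^{1-nz_a^2/8}+\sum_a\frac8{nz_a^2}\sum_{j<k_a}\iota_j\le\frac\delta4+43\sum_{j<m}\frac{\iota_j}{n\epsilon_j^2}.$$
Here we used $nz_a^2\ge800L\cdot4^a$. We also summed a geometric series, using that $j<k_a$ implies $z_a>\epsilon_j/2$. For large enough $C$, the last term is at most $\delta/4$.

Except with probability $2me^{-3L}\le\delta/4$, every alarm has $Z\in[e^{-3L},3L]$. Assume this, and assume that no $\mathcal B_a$ occurs.

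Suppose $I_t=k$, with $k$ in group $a$. Then $H_1,\dots,H_t\in\mathcal L(\sigma_{<k_a})$, so $|\Delta_u|\le\epsilon_k/2$ for all $u\le t$. This gives (V1) and $|O_t-G_t|\le\epsilon_k/2$. Alarm $k-1$ has rung and alarm $k$ has not, so Lemma 1 gives
$$r_{k-1}-\epsilon_k/2\le G_t\le r_k+\epsilon_k/2.$$
The left inequality is trivial for $k=1$, and the right one for $k=m$. This proves (V2), with total failure probability at most $3\delta/4$.

**Running time.** For each alarm, estimate all $F_Q$ using $M$ independent subsamples. Each estimate has expected error at most $M^{-1/2}$, and there are at most $2T$ dyadic intervals. On any list, the law of the ringing time therefore changes by at most $400L^2TM^{-1/2}$ in total variation. Taking $M=\mathrm{poly}(m,T,1/\delta)$ makes the total change over all alarms at most $\delta/4$. ∎

### A.4 Proof of Theorem 4

**I. The first term.** We use the standard binomial tail bound: for an absolute constant $C_0$, all $n\ge1$ and all $\epsilon\le1/4$,
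$$\Pr[\mathrm{Bin}(n,\tfrac12)>(\tfrac12+\epsilon)n]\ge C_0^{-1}e^{-C_0n\epsilon^2}.$$
Submit $T$ models with independent fair-bit losses and $v_t=1/2$. For large $T$, (V1) then forces
$$n\ge\ln T/(2C_0\epsilon^2).\tag{7}$$

Let $D$ be the largest even integer with $2^D\le\sqrt T$, and let $K=\lfloor m/130\rfloor-2$. If $K<D$, then $m=O(\ln T)$ and (7) proves the theorem. From now on assume $K\ge D$. Put $h=256\epsilon$. The spacing condition gives $(m-1)\epsilon\le1/2$, so $h\le1/2$. It suffices to derive a contradiction from
$$n\le\frac{\sqrt{KD}}{2000h^2}.\tag{8}$$

**II. Hide the models from the meter.** In the *tape game*, each of $n$ test individuals has an independent random tape. At step $t$, the developer uses her own coins and the past signals to choose a number $v_t\in[0,1]$ and a Boolean function $q_t$ of a tape. The meter sees only $v_t$ and the $n$ values of $q_t$. The true loss is the mean of $q_t$ on a fresh tape.

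**Lemma 3.** *A valid meter yields a meter for the tape game that satisfies (V1) and (V2), with tolerance $3\epsilon/2$, with probability at least $1-\delta-0.01$.*

*Proof.* This is the masking argument of [8, 9]. Draw $N$ independent tapes $\omega_a$ and independent uniform keys $y_a\in\{0,1\}^T$. Let $\mathcal D$ be uniform on the points $(a,y_a)$. Submit the classifier
$$H_t(a,y)=y(t)\oplus C_t(a),\qquad\text{where }C_t(a)=y_a(t)\oplus q_t(\omega_a).$$
Its loss on $(a,y_a)$ is $q_t(\omega_a)$. Use $N$ validation points to realize $v_t$ to within $1/N$.

The sampled indices are distinct except with probability $n^2/N$. For unsampled $a$, the entries $C_t(a)$ are uniform bits, independent of the tapes and of everything else the meter has seen. So a meter for the tape game can simulate the given meter's view, and the functions $q_t$ are independent of the unsampled tapes.

By Hoeffding's inequality, as $N\to\infty$ the $T$ differences between the loss under $\mathcal D$ and the fresh-tape mean tend to zero in probability. Validity holds for each choice of tapes, keys and developer's coins, and hence on average. Taking $N$ large proves the lemma. ∎

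**III. The developer.** Every individual has a score $W$, which is a function of its tape and starts at $0$. Put $B=\sqrt{2K/D}$. An individual is *active* in a phase if $|W|\le B$ at the start of that phase. Phase $j=1,\dots,K$ uses the threshold $R_j=r_{130j}$ and runs as follows.

1. Draw $s^*\in\{0,1\}^D$ uniformly. For each prefix $u$ of $s^*$ that ends in $0$, draw $\theta_u$ independently and uniformly from $[0,h]$. For all other strings put $\theta_u=0$.
2. Using an unread part of its tape, give each individual a uniform depth $d\in[D]$ and independent signs $X_u\in\{\pm1\}$, one for each string with $1\le|u|\le D$. The mean of $X_u$ is $\theta_u$ if the individual is active, and $0$ otherwise.
3. For all $s\in\{0,1\}^D$ in lexicographic order, submit $q_s=(1+X_{s_1\cdots s_d})/2$ with validation loss $v=1/2-R_j+2\epsilon$.
4. Let $\tau$ be the first $s$ whose signal exceeds $130j$. Call the phase *good* if $\tau$ exists, $\tau<s^*$, and these two strings have a common prefix ending in $0$.
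5. If the phase is good, let $u$ be the longest such prefix. To the score of each active individual of depth $|u|$, add
$$\frac{1-\theta_u/h}{1-\theta_u^2}\,(X_u-\theta_u).$$

Finally she submits a model with $v=1/2$ whose loss is a fresh Bernoulli variable with mean $\frac12+\frac{W}{2(B+1)}$. She uses $K2^D+1\le T$ submissions in all.

Each increment has magnitude at most $(1-\theta_u/h)/(1-\theta_u)\le1$. Thus $|W|\le B+1$, and the final model is well defined.

Fix the developer's coins and the signals, and consider a fresh tape. Its score is a martingale, and each increment is nonzero with probability at most $1/D$. So $\mathbb EW=0$ and $\mathbb EW^2\le K/D$ throughout. In particular, the final model has true loss $1/2$. By Chebyshev's inequality, a fresh individual is active in phase $j$ with some probability $p_j\ge1/2$. The true gap of $q_s$ is
$$R_j-2\epsilon+\frac{p_j}{2D}\sum_{u\text{ prefix of }s}\theta_u\ \in\ [R_j-2\epsilon,\ R_j+126\epsilon].\tag{9}$$
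By spacing, all true gaps in earlier phases are at most $R_j-4\epsilon$.

**IV. One phase.** Let $E_j$ be the indicator that (V2), with tolerance $3\epsilon/2$, fails at some step of phase $j$. Let $\xi_j$ be the sum of the increments that the $n$ test individuals receive in this phase. In Lemmas 4 and 5 we condition on the meter's coins and on all randomness used before phase $j$.

**Lemma 4.** *For large $T$, $\Pr[\text{good}]+\mathbb EE_j\ge3/4$.*

*Proof.* Sum $\theta_u$ over the first $D/2$ prefixes of $s^*$. The terms are independent and lie in $[0,h]$. The sum has mean $Dh/8$ and variance at most $Dh^2/8$. So with probability at least $1-32/D-2^{-D/2}\ge3/4$, this sum is at least $Dh/16$ and the second half of $s^*$ contains a $1$. We show that the phase is then good if $E_j=0$.

Let $s^\circ<s^*$ be the first half of $s^*$ followed by zeros. By (9), its true gap is at least $R_j-2\epsilon+h/64=R_j+2\epsilon$. Hence (V2) forces $\tau\le s^\circ$.

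At step $\tau$, (V2) also forces the largest true gap so far to exceed $R_j-2\epsilon$. By (9), some $s\le\tau$ therefore shares with $s^*$ a prefix ending in $0$. Since $s\le\tau<s^*$, the string $\tau$ has this prefix too. ∎

**Lemma 5.** $\mathbb E[h\xi_j]\ge\Pr[\text{good}]-1/2$ *and* $\mathbb E\xi_j^2\le n$.

*Proof.* Condition also on the depths of the test individuals. For $s\in\{0,1\}^D$ and $0\le d\le D$, consider the following experiment. The prefixes of $s$ that end in $0$ and have length at most $d$ receive independent uniform $\theta_u\in[0,h]$. All other strings receive $\theta_u=0$. Let $p(s,d)$ be the probability that $\tau=s$ in this experiment.

For each pair $(s,d)$ with $s_d=0$, define two events about $s^*$:

- $A(s,d)$: we have $s<s^*$, and their longest common prefix ending in $0$ has length $d$.
- $A'(s,d)$: the string $s^*$ begins with $s_1\cdots s_{d-1}1$.

Whether $\tau=s$ depends only on the signs $X_u$ for which $u$ is a prefix of some $s'\le s$. When $s<s^*$, such a $u$ can be a prefix of $s^*$ only if it is a prefix of $s$. Consequently,
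$$\Pr[\tau=s\mid A(s,d)]=p(s,d),\qquad\Pr[\tau=s\mid A'(s,d)]=p(s,d-1).$$

We have $\Pr[A'(s,d)]=2^{-d}$. On $A(s,d)$ we must have $d<D$ and $s^*_{d+1}=1$. Indeed, $s^*_{d+1}=0$ and $s<s^*$ would force $s_{d+1}=0$, giving a longer common prefix ending in $0$. Hence $\Pr[A(s,d)]\le2^{-d-1}$. The events $A'(s,d)\cap\{\tau=s\}$ are pairwise disjoint, so
$$\sum_{s,d}\Pr[A(s,d)]\,p(s,d-1)\le\frac12\sum_{s,d}\Pr[A'(s,d),\ \tau=s]\le\frac12.\tag{10}$$
By the definition of a good phase,
$$\sum_{s,d}\Pr[A(s,d)]\,p(s,d)=\Pr[\text{good}].\tag{11}$$

Now condition on $A(s,d)$. Put $u=s_1\cdots s_d$ and $\varphi(\theta)=\Pr[\tau=s\mid\theta_u=\theta]$. Then $\varphi$ is a polynomial with $\varphi(0)=p(s,d-1)$, and its average over $[0,h]$ is $p(s,d)$. Differentiating the product law of the signs gives
$$\varphi'(\theta)=\mathbb E\Big[\mathbf 1\{\tau=s\}\sum_i\frac{X_{i,u}-\theta}{1-\theta^2}\ \Big|\ \theta_u=\theta\Big],$$
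where $i$ ranges over the active test individuals of depth $d$. Integrating by parts,
$$\mathbb E\big[h\xi_j\mathbf 1\{\tau=s\}\mid A(s,d)\big]=\int_0^h\Big(1-\frac\theta h\Big)\varphi'(\theta)\,d\theta=p(s,d)-p(s,d-1).$$
Multiply by $\Pr[A(s,d)]$ and sum over $(s,d)$. Equations (10) and (11) give the first claim.

For the second claim, let $S_d$ be the total increment that Step 5 would give the test individuals if it used the prefix of $s^*$ of length $d$. Then $\xi_j\in\{0,S_1,\dots,S_D\}$, so $\xi_j^2\le\sum_dS_d^2$. Given $s^*$ and the $\theta_u$, the terms of $S_d$ are independent, centered and bounded by $1$. So $\mathbb ES_d^2$ is at most the number of test individuals of depth $d$. These numbers sum to $n$. ∎

**V. Combine the phases.** Put $U_j=h\xi_j+E_j-1/4$. By Lemmas 4 and 5, given the past, $U_j$ has nonnegative mean and second moment at most $2h^2n+2$. Chebyshev's inequality for the martingale part of the sum gives
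$$\Pr\Big[\sum_jU_j\le-K/8\Big]\le\frac{128(h^2n+1)}{K}\le0.1.$$
The last step uses (8), $K\ge D$, and that $T$ is large.

Outside this event, either some $E_j=1$ or $\sum_j\xi_j\ge K/(8h)$. Consider the second case. Since $B+1\le3\sqrt{K/D}$, the conditional mean of the final model's test loss exceeds $1/2$ by
$$\frac{\sum_j\xi_j}{2n(B+1)}\ge\frac{\sqrt{KD}}{48hn}\ge3\epsilon.$$
By (7), the test loss falls more than $\epsilon$ below this mean with probability at most $1/(4n\epsilon^2)\le0.1$. Otherwise the final model has $\Delta\ge2\epsilon$.

So (V1) or (V2) fails with tolerance $3\epsilon/2$ with probability at least $0.8$. This contradicts Lemma 3. Hence (8) is false, and $n=\Omega(\sqrt{m\ln T}/\epsilon^2)$. Together with (7), this proves the theorem. ∎

### A.5 Proof of Corollary 1

Fix $k$, and run the developers of Appendix A.4 with $k$ in place of $m$ and with $\epsilon=\epsilon_k$. All their true gaps are at most $r_{k-1}$. Indeed, the gaps are $0$ in Part I and for the final model, and otherwise they are at most
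$$R_K+126\epsilon\le r_{130(K+1)}\le r_{k-1}.$$
The reduction in Lemma 3 changes these gaps by at most $\epsilon/2$, outside its failure event.

Under (V2), a signal above $k$ requires $O_t\ge r_k-\epsilon_m\ge r_{k-1}+\epsilon_m$. So on the event of validity the signal never exceeds $k$, and (V1) and (V2) hold with uniform tolerance $\epsilon_k$. The proof of Theorem 4 then gives $n\ge c(\ln T+\sqrt{k\ln T})/\epsilon_k^2$. ∎
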